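# Approximation of corner polyhedra with a fixed matrix: facets versus subdeterminants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well intersection cuts from lattice-free polyhedra with at most $i$ facets approximate an $n$-row corner polyhedron when the matrix is fixed and the fractional point is arbitrary. Averkov, Basu and Paat showed that no factor independent of all data exists for $i\le 2^{n-1}$. We show that in this range the factor is governed by the largest subdeterminant $\Delta$ of the matrix. For all but at most $(n-2)^2/4$ values of $i$, its exact order is $\Delta^{1/m}$ for an explicit integer $m$ close to $\log_2 i$. The number of facets required to beat $\Delta^{1/m}$ is exactly $2^m+n-m$ if $m<n\le 2m+1$. In every dimension $n>m$, it exceeds $2^m$ by an amount of order $\min\{n-m,\,m2^m\}$.

## 1. Introduction

Let $R=(r_1,\dots,r_k)$ be a rational $n\times k$ matrix of rank $n$, and let $f\in\mathbb R^n\setminus\mathbb Z^n$. The *corner polyhedron* $\operatorname{Cor}(R,f)$ is the convex hull of
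$$X(R,f):=\{s\in\mathbb R^k_{\ge0}: f+Rs\in\mathbb Z^n\}.$$
An $n$-dimensional polyhedron $B\subseteq \mathbb R^n$ is *lattice-free* if it has no interior integer point. If $f\in\operatorname{int}(B)$, the gauge $\psi_{B-f}(r):=\inf\{\lambda>0:r\in\lambda(B-f)\}$ yields the *intersection cut* $\sum_j\psi_{B-f}(r_j)s_j\ge1$, which is valid for $\operatorname{Cor}(R,f)$. Write $\mathcal L_i^n$ for the family of lattice-free polyhedra with at most $i$ facets. The *$i$-hedral closure* $C_{\mathcal L_i^n}(R,f)$ consists of all $s\ge0$ that satisfy every cut from this family. It approximates the corner polyhedron within a factor $\alpha\ge1$ if
$$C_{\mathcal L_i^n}(R,f)\subseteq\tfrac1\alpha\operatorname{Cor}(R,f).\tag{1}$$

For $n=2$, Basu, Bonami, Cornuéjols and Margot [4] proved that triangles give a constant factor and that splits ($i=2$) do not; the constants were improved in [3]. Averkov, Basu and Paat [2] treated all dimensions. They showed that a factor independent of $R$ and $f$ exists exactly for $i>2^{n-1}$. They also showed that a factor depending on a rational $f$, but not on $R$, exists exactly for $i>n$. Basu and Sankaranarayanan [5] obtained a guarantee of the second kind for generalized cross-polyhedra. These $f$-dependent factors grow with the denominator of $f$. Data-dependent guarantees for split cuts were studied earlier by Andersen, Wagner and Weismantel [1].

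There is a third possibility: the factor may depend on $R$ but not on $f$. This is the setting of sensitivity analysis in integer programming [7], where the matrix is fixed, the right-hand side varies, and bounds are expressed through subdeterminants.

**Question 1.** For a fixed $R$ and which $i$ is there an $\alpha$ such that (1) holds for all $f$?

**Question 2.** How does the best such $\alpha$ depend on $i$ and on the subdeterminants of $R$?

The answer to the first question is every $i\ge2$. The second is our main subject. It asks what additional facets achieve below the threshold $2^{n-1}+1$, and we know of no earlier result on this trade-off.

**Notation and terminology.** We write $[m]:=\{1,\dots,m\}$, $\mathbf 1$ for the all-ones vector, $e_j$ for the standard basis vectors, and $|\cdot|_1$, $|\cdot|_\infty$ for the usual norms. The constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $n$. In particular, they do not depend on the number $k$ of columns.

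## 2. Summary of results

Scaling the columns of $R$ by positive numbers does not affect (1), so from now on $R$ is an integer matrix of full row rank. Let $\Delta(R)$ be the largest absolute value of a maximal minor of $R$. For $i\ge2$ and $\Delta\in\mathbb N$, define
$$\alpha_i(R):=\inf\{\alpha\ge1:\text{(1) holds for all } f\},$$
$$\rho_i^n(\Delta):=\sup\{\alpha_i(R): R\text{ has $n$ rows and }\Delta(R)\le\Delta\}.$$

**Theorem 2.1.** *Let $n\ge2$ and $m\in[n-1]$. Then the following hold:*

(a) *$\rho_2^n(\Delta)=O(\Delta)$.*

(b) *If $i\le2^m$, then $\rho_i^n(\Delta)\ge\Delta^{1/m}/(8m^2)$.*

(c) *If $i\ge2^m+n-m$, then $\rho_i^n(\Delta)\le4(m+1)n^2\Delta^{1/(m+1)}$.*

Part (a) answers Question 1. For $2\le m\le n-1$ and $2^{m-1}+n-m<i\le2^m$, the other two parts give
$$\frac{\Delta^{1/m}}{8m^2}\le\rho_i^n(\Delta)\le4mn^2\Delta^{1/m}.$$
Here the factor is determined up to a polynomial in $n$, and doubling the number of facets takes $\Delta^{1/m}$ to $\Delta^{1/(m+1)}$.

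Our second theorem locates the transition between consecutive exponents. For $m\in[n-1]$, put
$$t_+:=\min\{n-m,\ (m+2)2^m+(m+1)^2\},$$
$$t_-:=\max\left\{\min\{n-m,\ m+1\},\ \frac{(n-m)(m-1)}{m-1+\lceil (n-m)/2^m\rceil}\right\}.$$

**Theorem 2.2.** *Let $n\ge2$ and $m\in[n-1]$. If $i<2^m+t_-$, then $\rho_i^n(\Delta)=\Omega(\Delta^{1/m})$. If $i\ge2^m+t_+$, then $\rho_i^n(\Delta)=O(\Delta^{1/(m+1)})$.*

We note three consequences.

- If $n\le2m+1$, then $t_-=t_+=n-m$. The exponent therefore drops below $1/m$ exactly at $i=2^m+n-m$. For $m=n-1$ this is the threshold $2^{n-1}+1$ of [2].
- With $\mu:=\min\{n-m,m2^m\}$, one always has $t_-\ge\mu/4$ and $t_+\le5\mu$. So $6m2^m$ facets achieve the exponent $1/(m+1)$ however many rows there are, and for large $n$ a constant multiple of $m2^m$ facets is necessary.
- The windows $2^m+t_-\le i<2^m+t_+$ contain at most $\sum_{m\ge1}\max\{0,n-2m-1\}\le(n-2)^2/4$ integers. For every other $i\le2^{n-1}$, the exact order of $\rho_i^n(\Delta)$ is $\Delta^{1/m}$, where $m$ is least with $i<2^m+t_-$. We do not determine the exponent inside the windows.

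The table lists the values of $i$ for each order of growth in small dimensions. The column "bounded" is due to [2].

| $n$ | $\Delta$ | $\Delta^{1/2}$ | $\Delta^{1/3}$ | $\Delta^{1/4}$ | bounded | undecided |
|---|---|---|---|---|---|---|
| 3 | 2, 3 | 4 | | | $\ge5$ | none |
| 4 | 2, 3 | 5 | 6–8 | | $\ge9$ | 4 |
| 5 | 2, 3 | 6 | 7–9 | 10–16 | $\ge17$ | 4, 5 |

The upper bounds are proved in Section 4. Short integer vectors confine the problem to an $m$-dimensional flat, where $2^m$ facets suffice, and each equation of the flat costs one more facet. The lower bounds are proved in Section 5, using cones that force $2^m$ prescribed facets on any good approximation.

## 3. Basic material

### 3.1. Covers

An *instance* is a triple $(R,f,c)$ with $c\in\mathbb R^k_{>0}$ and $c\cdot s>1$ for all $s\in X(R,f)$. Its associated polyhedron
$$P:=\{a: a\cdot r_j\le c_j\text{ for all } j\in[k]\}$$
contains the origin. A finite set $A$ of vectors *covers* a set $Z$ of integer points if for every $z\in Z$ some $a\in A$ satisfies $a\cdot(z-f)\ge1$. The simplest covers correspond to splits:
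$$\text{if } u\in\mathbb Z^n \text{ and } \operatorname{dist}(u\cdot f,\mathbb Z)\ge\delta>0,\text{ then }\{\pm u/\delta\}\text{ covers }\mathbb Z^n.\tag{2}$$

We use Doignon's theorem [8]: if finitely many convex sets in $\mathbb R^m$ have no common integer point, then some at most $2^m$ of them have none.

**Lemma 3.1.** *For every instance, a finite subset of $P$ covers $\mathbb Z^n$. If $A$ covers $\mathbb Z^n$ and $F$ is an affine subspace of dimension at most $m$, then at most $2^m$ elements of $A$ cover $F\cap\mathbb Z^n$.*

*Proof.* The polytope $f+\operatorname{conv}\{0,r_1/c_1,\dots,r_k/c_k\}$ has no integer point. Neither does its sum with $[-\varepsilon,\varepsilon]^n$ for small $\varepsilon>0$. Writing this sum as $\{x:a\cdot(x-f)\le1\ \forall a\in A\}$ gives a cover $A\subseteq P$. The second assertion is Doignon's theorem for the sets $\{x:a\cdot(x-f)<1\}$ and the affine lattice $F\cap\mathbb Z^n$. ∎

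Fix $n$ and $\Delta$. An instance is *reduced* if $R$ has $d\in[n]$ rows, $\Delta(R)\le\Delta$, and $c_j\ge1/n$ for all $j$.

**Proposition 3.2.** *Let $\alpha\ge1$. Suppose that for every reduced instance, $\mathbb Z^d$ is covered by at most $i$ vectors of $\alpha P$. Then $\rho_i^n(\Delta)\le2\alpha$.*

*Proof.* Let $(R,f,c)$ be any instance with $n$ rows and $\Delta(R)\le\Delta$. Put $J:=\{j:c_j<1/(2n)\}$ and $W:=\operatorname{span}\{r_j:j\in J\}$, and let $J_0\subseteq J$ index a basis of $W$.

Suppose $s\ge0$ and $f+Rs\in\mathbb Z^n+W$. Since the columns are integral, there are $s'_j\in[0,1)$ with
$$f+\sum_{j\notin J}s_jr_j+\sum_{j\in J_0}s_j'r_j\in\mathbb Z^n.$$
Hence $\sum_{j\notin J}c_js_j>1/2$. Taking $s=0$ shows that $d:=n-\dim W\ge1$.

After a unimodular change of coordinates, $W=\mathbb R^{n-d}\times\{0\}$. Let $\pi$ be the projection onto the last $d$ coordinates and let $c_j':=\max\{2c_j,1/n\}$. By the preceding paragraph, $(\pi R,\pi f,c')$ is an instance. Adjoining the columns in $J_0$ shows that every nonzero maximal minor of $\pi R$ divides a nonzero maximal minor of $R$. So this instance is reduced.

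Apply $\pi^{\mathsf T}$ to the cover given by the hypothesis. As $\pi r_j=0$ for $j\in J$, we obtain a cover $A\subseteq2\alpha P$ of $\mathbb Z^n$ for the original instance, with $|A|\le i$. The polyhedron $B:=\{x:a\cdot(x-f)\le1\ \forall a\in A\}$ belongs to $\mathcal L_i^n$ and satisfies $\psi_{B-f}(r_j)\le2\alpha c_j$. Thus $c\cdot(2\alpha s)\ge1$ for every $s\in C_{\mathcal L_i^n}(R,f)$.

Finally, $X:=X(R,f)$ equals $(X\cap[0,1]^k)+\mathbb Z^k_{\ge0}$. So $\operatorname{Cor}(R,f)$ is the sum of a nonempty compact convex set and $\mathbb R^k_{\ge0}$. Any $y\ge0$ outside it is strictly separated from it by a nonnegative vector. Perturbing and scaling that vector gives an instance $(R,f,c)$ with $c\cdot y<1$. Therefore $2\alpha s\in\operatorname{Cor}(R,f)$. ∎

### 3.2. Short integer vectors

Consider a reduced instance. The norm $\|u\|:=\max_j|u\cdot r_j|$ on $\mathbb R^d$ is at least $1$ on nonzero integer vectors, and
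$$\pm u\in n\|u\|P.\tag{3}$$
Let $Q$ be a $d\times d$ submatrix of $R$ with $|\det Q|=\Delta(R)$. By Cramer's rule all entries of $Q^{-1}R$ lie in $[-1,1]$, so
$$\|u\|\le|Q^{\mathsf T}u|_1.\tag{4}$$

**Lemma 3.3.** *For $p\in[d]$, there are $d-p+1$ linearly independent vectors $u\in\mathbb Z^d$ with $\|u\|\le p\Delta^{1/p}$.*

*Proof.* The lattice $\Gamma:=Q^{\mathsf T}\mathbb Z^d$ has index at most $\Delta$ in $\mathbb Z^d$. Let $U$ be the span of its vectors of $\ell_1$-norm at most $p\Delta^{1/p}$. A $p$-dimensional coordinate subspace contains more than $\Delta$ integer points with entries in $[0,\Delta^{1/p}]$. Two of them are congruent modulo $\Gamma$, so the subspace meets $U$ nontrivially. Since $U$ has a complementary coordinate subspace, $\dim U\ge d-p+1$. Now use (4). ∎

**Lemma 3.4.** *There is a basis $b_1,\dots,b_d$ of $\mathbb Z^d$ such that:*

(a) *$\|b_l\|=O(\Delta^{1/p})$ whenever $p\ge1$ and $l\le d-p+1$;*

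(b) *$\sum_l|\beta_l|\,\|b_l\|=O(\|y\|)$ for every $y=\sum_l\beta_lb_l$.*

*Proof.* Let $D$ be the unit ball of the norm. Minkowski's second theorem and Mahler's basis theorem give a basis of $\mathbb Z^d$ with $\operatorname{vol}(D)\prod_l\|b_l\|\le2\,d!$ [6, Chapters V and VIII]. Order it by increasing norm. By (4), $\operatorname{vol}(D)\ge2^d/(d!\Delta)$, so $\prod_l\|b_l\|=O(\Delta)$. All factors are at least $1$, which gives (a).

If $\|y\|=1$, then $D$ contains the convex hull of $0$, $y$ and the points $b_j/\|b_j\|$ with $j\ne l$. This set has volume $|\beta_l|\|b_l\|/(d!\prod_j\|b_j\|)$, which gives (b). ∎

The next lemma uses the sign-compatible decomposition familiar from [7].

**Lemma 3.5.** *The set $\mathbb Z^d$ is covered by finitely many vectors of $dP$, each a positive multiple of some $y\in\mathbb Z^d$ with $\|y\|\le\Delta$.*

*Proof.* Let $a$ belong to the cover from Lemma 3.1. Consider the cone of all $y$ with $y\cdot r_j\ge0$ whenever $a\cdot r_j\ge0$, and $y\cdot r_j\le0$ whenever $a\cdot r_j\le0$. It is pointed, so $a$ is a sum of at most $d$ vectors $a_l$ on its extreme rays. The sign conditions give $a_l\cdot r_j\le\max\{0,a\cdot r_j\}\le c_j$.

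Each extreme ray is orthogonal to $d-1$ independent columns of $R$. It is therefore generated by an integer vector $y$ with $y\cdot x=\pm\det(r_{j_1},\dots,r_{j_{d-1}},x)$, and $\|y\|\le\Delta$. Replace each $a$ by the vectors $d\,a_l$. ∎

## 4. Approximability results

### 4.1. Extending a cover from a flat

In [2, Section 5], truncated cones are used to pass from a hyperplane to the whole space at the cost of one facet and a factor $4$. The following version handles $t$ equations at once, with a loss linear in $t$.

**Lemma 4.1.** *Consider an instance with $d$ rows. Let $t\ge1$ and $\beta,\kappa>0$. For $l\in[t]$, let $\xi_l(x)=u_l\cdot x-\nu_l$, where*
$$u_l\in\mathbb Z^d,\qquad\nu_l\in\mathbb Z,\qquad\pm u_l\in\kappa P,\qquad|\xi_l(f)|\le\frac1{2t}.$$
*Suppose a nonempty set $A\subseteq\beta P$ covers $Z:=\{z\in\mathbb Z^d:\xi_1(z)=\dots=\xi_t(z)=0\}$. Then $\mathbb Z^d$ is covered by at most $|A|+t$ vectors of $2(\beta+t\kappa)P$.*

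*Proof.* If $Z=\emptyset$, replace $A$ by $\{0\}$. We claim that some $g\in\operatorname{conv}(A)$ lies in the span of the $u_l$. Otherwise $Z\neq\emptyset$, and separation gives a vector $v$ orthogonal to all $u_l$ with $a\cdot v<0$ for all $a\in A$. We may take $v$ integral. For $z\in Z$ and large $N\in\mathbb N$, the point $z+Nv\in Z$ is then not covered, a contradiction.

Write $g=\sum_l\gamma_lu_l$. After changing the signs and the order of the $\xi_l$, we have $\gamma_1\ge\gamma_l\ge0$ for all $l$. Consider the $t+|A|$ inequalities
$$-\xi_l(x)\ge1\quad(2\le l\le t),\qquad \xi_2(x)+\dots+\xi_t(x)-\xi_1(x)\ge1,\tag{5}$$
$$a\cdot(x-f)+\xi_1(x)\ge1\quad(a\in A).\tag{6}$$

Suppose $z\in\mathbb Z^d$ violates all of (5). Then $\xi_l(z)\ge0$ for $l\ge2$, and $\xi_1(z)\ge\sum_{l\ge2}\xi_l(z)$. If $\xi_1(z)=0$, then $z\in Z$, so $z$ satisfies an inequality in (6). Otherwise $\xi_1(z)\ge1$ and
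$$g\cdot(z-f)=\sum_l\gamma_l\bigl(\xi_l(z)-\xi_l(f)\bigr)\ge\gamma_1-\gamma_1/2\ge0.$$
Then $a\cdot(z-f)\ge0$ for some $a\in A$, and again $z$ satisfies an inequality in (6).

Each inequality in (5) and (6) has the form $b\cdot(x-f)\ge\delta$ with $b\in(\beta+t\kappa)P$ and $\delta\ge1/2$. The vectors $b/\delta$ form the required cover. ∎

### 4.2. Upper bounds for $i$-hedral closures

**Proposition 4.2.** *If $m\in[n-1]$ and $i\ge2^m+n-m$, then $\rho_i^n(\Delta)\le4(m+1)n^2\Delta^{1/(m+1)}$.*

*Proof.* Put $\omega:=(m+1)\Delta^{1/(m+1)}$. By Proposition 3.2, it suffices to find a cover by at most $i$ vectors of $2n^2\omega P$ for each reduced instance. If $d\le m$, Lemma 3.1 provides one.

Otherwise let $t:=d-m\le n-1$. Lemma 3.3 gives independent integer vectors $u_1,\dots,u_t$ of norm at most $\omega$, and $\pm u_l\in n\omega P$ by (3). If some $u_l\cdot f$ has distance more than $1/(2t)$ from $\mathbb Z$, use (2).

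If not, let $\nu_l$ be a nearest integer to $u_l\cdot f$. The equations $u_l\cdot x=\nu_l$ define an $m$-dimensional flat. By Lemma 3.1, at most $2^m$ vectors of $P$ cover its integer points. Lemma 4.1 then gives a cover of $\mathbb Z^d$ by at most $2^m+t\le i$ vectors of $2(1+tn\omega)P\subseteq2n^2\omega P$. ∎

When $n$ is large, most equations of the flat are unnecessary. We only need those that determine the values of the $2^m$ covering vectors, and a digit expansion produces few of them.

**Proposition 4.3.** *One has $\rho_2^n(\Delta)=O(\Delta)$. If $m\in[n-1]$ and $i\ge2^m+(m+2)2^m+(m+1)^2$, then $\rho_i^n(\Delta)=O(\Delta^{1/(m+1)})$.*

*Proof.* We treat the first assertion as the case $m=0$, $i=2$. Put $\omega:=\Delta^{1/(m+1)}$. By Proposition 3.2, we need a cover by at most $i$ vectors of $O(\omega)P$ for each reduced instance. As before, we may assume $d>m$.

Take the basis from Lemma 3.4 and let $U:=\operatorname{span}\{b_1,\dots,b_{d-m}\}$. Let $\varepsilon>0$ be a small constant depending only on $n$. If $\operatorname{dist}(b_l\cdot f,\mathbb Z)\ge\varepsilon\|b_l\|/\omega$ for some $l\le d-m$, then (2) and (3) finish the proof. Otherwise, translate $f$ by an integer vector so that $|b_l\cdot f|\le\varepsilon\|b_l\|/\omega$ for all $l\le d-m$. Lemma 3.4(b) gives
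$$|u\cdot f|=O(\varepsilon\|u\|/\omega)\qquad(u\in U),\tag{7}$$
with a constant independent of $\varepsilon$. By Lemmas 3.5 and 3.1, the set $U^\perp\cap\mathbb Z^d$ is covered by a set $A\subseteq dP$ of at most $2^m$ vectors. Each is a positive multiple of an integer vector $y$ with $\|y\|\le\Delta$.

*Case $m=0$.* The single vector of $A$ covers the origin, and hence every $z\in\mathbb Z^d$ with $y\cdot z\ge0$. For small $\varepsilon$, (7) gives $|y\cdot f|\le1/2$. Thus $-2y\in2n\Delta P$ covers every $z$ with $y\cdot z\le-1$.

*Case $m\ge1$.* Put
$$p:=(m+1)(m+2),\qquad d_0:=\max\{0,d-p+1\},\qquad T:=\lceil\Delta^{1/(m+2)}\rceil.$$
Write each of the vectors $y$ as $\sum_l\beta_lb_l$. The $\beta_l$ are integers of size $O(\Delta)$ by Lemma 3.4(b). Hence $\beta_l=\sum_{j=0}^{m+1}\beta_{l,j}T^j$ with integers $\beta_{l,j}=O(T)$. Define
$$v_{y,j}:=\sum_{l\le d_0}\beta_{l,j}b_l\qquad(0\le j\le m+1).$$
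By Lemma 3.4(a), $\|v_{y,j}\|=O(T\Delta^{1/p})$. This is $O(\omega)$, since $\frac1{m+2}+\frac1p=\frac1{m+1}$.

Let $u_1,\dots,u_t$ list all the $v_{y,j}$ and the $b_l$ with $d_0<l\le d-m$. They lie in $U$ and have norm $O(\omega)$, and $t\le(m+2)2^m+(m+1)^2$. For small $\varepsilon$, (7) gives $|u_l\cdot f|\le1/(2t)$.

Let $z\in\mathbb Z^d$ be orthogonal to all $u_l$. As $b_1,\dots,b_d$ is a lattice basis, there is $z'\in U^\perp\cap\mathbb Z^d$ with $b_l\cdot z'=b_l\cdot z$ for all $l>d-m$. For each of the vectors $y$,
$$y\cdot z=\sum_{l>d-m}\beta_l\,b_l\cdot z=y\cdot z'.$$
Since $A$ covers $z'$, it covers $z$. Lemma 4.1, with $\nu_l=0$, $\beta=d$ and $\kappa=O(\omega)$, completes the proof. ∎

## 5. Inapproximability results

We begin with two observations. Part (a) is the argument behind the one-for-all theorem of [2].

**Lemma 5.1.** (a) *Let $\delta,\lambda>0$. Suppose $\sum_js_j\ge\delta$ on $X(R,f)$ and $\alpha_i(R)<\delta/(k\lambda)$. Then some $B\in\mathcal L_i^n$ contains $f$ and all points $f+\lambda r_j$ in its interior.*

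(b) *The value $\rho_i^n(\Delta)$ is nondecreasing in $n$.*

*Proof.* (a) The hypotheses imply $\lambda\mathbf 1\notin C_{\mathcal L_i^n}(R,f)$. So some $B\in\mathcal L_i^n$ with $f\in\operatorname{int}(B)$ has $\sum_j\psi_{B-f}(\lambda r_j)<1$.

(b) Replace $(R,f)$ by $R':=\operatorname{diag}(R,1)$ and $f':=(f,0)$. A member of $\mathcal L_i^{n+1}$ with $f'$ in its interior meets $\mathbb R^n\times\{0\}$ in a member of $\mathcal L_i^n$. Thus $s\in C_{\mathcal L_i^n}(R,f)$ implies $(s,0)\in C_{\mathcal L_i^{n+1}}(R',f')$. Since $\operatorname{Cor}(R',f')$ projects into $\operatorname{Cor}(R,f)$, we get $\alpha_i(R)\le\alpha_i(R')$. ∎

### 5.1. Flat pyramids

The first bound is a quantitative form of the pyramid construction in [2, Section 6].

**Proposition 5.2.** *If $m\in[n-1]$ and $i\le2^m$, then $\rho_i^n(\Delta)\ge\Delta^{1/m}/(8m^2)$.*

*Proof.* We may take $n=m+1$. Let $M:=\lfloor(\Delta/2)^{1/m}\rfloor$, so that $\Delta^{1/m}\le2(M+1)$. The claim is trivial if $M<m$, so assume $M\ge m$. Let $R$ have the $2m$ columns $(\pm Me_l,1)$. Then $\Delta(R)=2M^m\le\Delta$. Put $\varepsilon:=(2m-1)/(4M)<1/2$ and $f:=(\frac12\mathbf 1,-\varepsilon)$.

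A point $(x,\tau)=f+Rs$ with $s\ge0$ satisfies $\tau+\varepsilon=\sum_js_j$ and $|x-\frac12\mathbf 1|_1\le M(\tau+\varepsilon)$. For $\tau=0$ the last bound is $m/2-1/4$, so $x\notin\mathbb Z^m$. Hence $\sum_js_j\ge1$ on $X(R,f)$.

Suppose $\alpha_i(R)<1/(4m\varepsilon)$. Lemma 5.1(a) with $\lambda=2\varepsilon$ gives $B\in\mathcal L_i^n$ whose interior contains
$$K:=\{(x,\tau):|x-\tfrac12\mathbf 1|_1\le M(\tau+\varepsilon),\ \tau\le\varepsilon\}.$$
For each $z\in\{0,1\}^m$, some facet inequality $\phi_z\le0$ of $B$ has $\phi_z(z,0)\ge0$. These facets are distinct, because the midpoint of any two of the points $(z,0)$ lies in $K$. Since $(z,\varepsilon)\in K$, every $\phi_z$ is strictly decreasing in $\tau$. So a further facet is needed to keep the points $(0,\tau)$ with large $\tau\in\mathbb N$ out of $\operatorname{int}(B)$. This contradicts $i\le2^m$.

Therefore $\alpha_i(R)\ge1/(4m\varepsilon)\ge M/(2m^2)\ge\Delta^{1/m}/(8m^2)$. ∎

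### 5.2. Cones with forced facets

Fix $m\in[n-1]$, put $p:=n-m-1$, and write points as $(x,\tau,w)\in\mathbb R^m\times\mathbb R\times\mathbb R^p$. For an integer $M\ge2$, let
$$h:=M^{m-1}\mathbf 1+(0,1,M,\dots,M^{m-2})\in\mathbb Z^m,\qquad H:=\sum_lh_l,$$
with $h=1$ if $m=1$. Thus $M^{m-1}\le h_l\le2M^{m-1}$.

For $\sigma\in\{\pm1\}^m$, let $\sigma x$ denote the coordinatewise product. Given vectors $\eta_\sigma\in\frac12\mathbb Z^p$ with $|\eta_\sigma|_\infty\le M^{m-1}$, define
$$\ell_\sigma(x,\tau,w):=h\cdot(\sigma x)-MH\tau+\eta_\sigma\cdot w,$$
$$f_0:=\bigl(\tfrac12\mathbf 1,-\tfrac1{2M},0\bigr),\qquad z_\sigma:=\bigl(\tfrac12(\mathbf 1+\sigma),0,0\bigr),\qquad L_\sigma(y):=\ell_\sigma(y-f_0).$$
Since $L_\sigma(x,0,0)=\sum_lh_l\bigl(\sigma_l(x_l-\frac12)-\frac12\bigr)$, we have
$$L_\sigma(z_\sigma)=0,\qquad L_{\sigma'}(z_\sigma)\le-M^{m-1}\quad(\sigma'\ne\sigma),\tag{8}$$
$$\max_\sigma L_\sigma(x,0,0)\ge0\quad(x\in\mathbb Z^m).\tag{9}$$

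The next lemma shows that a good approximation must, in the limit, use all the inequalities $L_\sigma\le0$. It also controls the remaining ones.

**Lemma 5.3.** *There is a constant $C>1$, depending only on $n$, with the following property. For all $M$ and $(\eta_\sigma)$ as above, there is an integer matrix $R$ of rank $n$ with $\Delta(R)\le CM^m$ such that, if $\alpha_i(R)<M/C$, then there are affine functions $\phi_1,\dots,\phi_t$ with $0\le t\le i-2^m$ satisfying:*

(a) *No integer point makes all $L_\sigma$ and all $\phi_l$ negative.*

(b) *$\phi_l(z_\sigma)\le-1$ for all $l$ and $\sigma$.*

(c) *For each $l$ there is a linear form $\chi_l$, with coefficients of absolute value at most $CM$, such that $\phi_l(z_\sigma+v)<0$ whenever*
$$|\chi_l(v)|<\tfrac12,\qquad\ell_\sigma(v)\le0,\qquad\ell_{\sigma'}(v)\le M^{m-1}/C\ \text{ for all }\sigma'.$$

*Proof. The matrix.* Let $v_j:=e_{j+2}-e_1$ for $0\le j\le m-2$, and $v_{m-1}:=e_1$. These vectors form a basis of $\mathbb Z^m$ with $h\cdot v_j=M^j$. Expansion in base $M$ therefore gives $x_{\sigma,j}\in\mathbb Z^m$, for $j\in[p]$, with entries $O(M)$ and $h\cdot x_{\sigma,j}=-2(\eta_\sigma)_j$. The following $n-1$ integer vectors form a basis $D_\sigma$ of $\ker\ell_\sigma$:
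$$g_\sigma:=2M(z_\sigma-f_0)=(M\sigma,1,0),$$
$$(\sigma(Mv_j-v_{j+1}),0,0)\quad(0\le j\le m-2),\qquad(\sigma x_{\sigma,j},0,2e_j)\quad(j\in[p]).$$

For $\sigma'\ne\sigma$, we have $\ell_{\sigma'}(g_\sigma)\le-2M^m$ by (8), and $\ell_{\sigma'}(y)=O(M^m)$ for $y\in D_\sigma$. So there is an integer $N\ge2$, depending only on $n$, such that every $\ell_{\sigma'}$ is nonpositive on all the vectors
$$Ng_\sigma\pm y\qquad(\sigma\in\{\pm1\}^m,\ y\in D_\sigma).$$
Let these $k=2^{m+1}(n-1)$ vectors be the columns of $R$. Their span contains $\ker\ell_\sigma$ and $g_{-\sigma}$, so $R$ has rank $n$. The first $m$ rows have entries $O(M)$, and the other entries have absolute value at most $N+1$. Hence $\Delta(R)=O(M^m)$.

*The forced facets.* For $0<\varepsilon<1/(2M)$, let $f_\varepsilon:=f_0+(0,\varepsilon,0)$. All $L_\sigma$ are negative on $f_\varepsilon+R\,\mathbb R^k_{\ge0}$. By (9), every integer point of this set has $(\tau,w)\ne0$. It follows that $\sum_js_j\ge1/(2N+2)$ on $X(R,f_\varepsilon)$.

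Put $\lambda:=1/(2NM)$. If $C$ is large and $\alpha_i(R)<M/C$, then Lemma 5.1(a) gives $B_\varepsilon\in\mathcal L_i^n$ containing all $f_\varepsilon+\lambda r_j$. Describe $B_\varepsilon$ by $i$ affine inequalities $\phi\le0$, allowing repetitions. Normalize their coefficient vectors, including the constant terms, to length one, and let $\varepsilon\to0$ along a convergent subsequence.

We obtain $i$ nonzero affine functions whose maximum is nonnegative on $\mathbb Z^n$. Each of them is nonpositive at the points $f_0+\lambda(Ng_\sigma\pm y)=z_\sigma\pm\lambda y$. Writing $\bar\phi$ for the linear part of such a function $\phi$, we get
$$|\bar\phi(y)|\le-2NM\,\phi(z_\sigma)\qquad(y\in D_\sigma).\tag{10}$$

If $\phi(z_\sigma)\ge0$, then (10) shows that $\phi$ vanishes on $z_\sigma+\ker\ell_\sigma$. As $\phi(z_{-\sigma})\le0$, it is a positive multiple of $L_\sigma$. Such a function occurs for every $\sigma$, and by (8) these account for at least $2^m$ of the $i$ functions. Let $\phi_1,\dots,\phi_t$ be the functions that are negative at every $z_\sigma$, scaled so that $\max_\sigma\phi_l(z_\sigma)=-1$. This proves (a) and (b).

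*The remaining facets.* Fix $\phi=\phi_l$ and $\sigma^*$ with $\phi(z_{\sigma^*})=-1$. Write $\bar\phi=\mu\ell_{\sigma^*}+\chi$, where $\mu$ is chosen so that $\chi(e_1,0,0)=0$. If $\sigma$ differs from $\sigma^*$ only in the first sign, then $\mu h_1=\phi(z_{\sigma^*})-\phi(z_\sigma)\ge0$. So $\mu\ge0$.

By (10), $\chi(y)=O(M)$ for $y\in D_{\sigma^*}$. Starting from $\chi(\sigma^*v_{m-1},0,0)=0$, descending induction gives $\chi(\sigma^*v_j,0,0)=O(1)$ for all $j$. Thus the $x$-coefficients of $\chi$ are $O(1)$. The other vectors of $D_{\sigma^*}$ then show that its remaining coefficients are $O(M)$. We take $\chi_l:=\chi$.

For $\sigma\ne\sigma^*$, (8) gives $\phi(z_\sigma)\le-\mu M^{m-1}+O(1)$. Since $|\phi(z_\sigma)|\ge1$, we obtain $\mu M^{m-1}/C\le\frac12|\phi(z_\sigma)|$ for large $C$. Now let $\sigma$ and $v$ be as in (c), and expand
$$\phi(z_\sigma+v)=\phi(z_\sigma)+\mu\ell_{\sigma^*}(v)+\chi(v).$$
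The middle term is at most $0$ if $\sigma=\sigma^*$, and at most $\frac12|\phi(z_\sigma)|$ otherwise. The last term is less than $\frac12$. So the sum is negative. ∎

Two choices of $(\eta_\sigma)$ give the two terms in $t_-$.

**Proposition 5.4.** *If $m\in[n-1]$ and $i<2^m+t_-$, then $\rho_i^n(\Delta)=\Omega(\Delta^{1/m})$.*

*Proof.* For all large $M$, we choose $(\eta_\sigma)$ so that functions $\phi_1,\dots,\phi_t$ as in Lemma 5.3 cannot exist. Then $\alpha_i(R)\ge M/C$, and $M:=\lfloor(\Delta/C)^{1/m}\rfloor$ gives the assertion.

*Case 1: $i-2^m<\min\{n-m,m+1\}$.* By Lemma 5.1(b), we may assume $n\le2m+1$. Then $t\le p\le m$. If $p=0$, then $t=0$, and the points $(0,\tau)$ with large $\tau\in\mathbb N$ contradict Lemma 5.3(a).

If $p\ge1$, choose $(\eta_\sigma)_j:=-\sigma_jh_j/2$ for $j\in[p]$. Regard $\mathbb R^p$ as the span of the first $p$ coordinates of $\mathbb R^m$, and put $\hat w:=(w/2,0,w)$. Every $\ell_\sigma$ vanishes on these vectors.

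Since $t\le p$, there is $w^*\ne0$ with $\bar\phi_l(\widehat{w^*})\le0$ for all $l$. By Dirichlet's approximation theorem, there are nonzero integer vectors $w$ arbitrarily close to the ray $\mathbb R_{\ge0}w^*$. Dividing $w$ by the greatest common divisor of its entries does not increase its distance to the ray. So we can choose $w\in\mathbb Z^p$ with an odd entry and with $\bar\phi_l(\hat w)<1$ for all $l$.

Let $x_0\in\{0,\frac12\}^m$ be congruent to $w/2$ modulo $\mathbb Z^m$. Then $x_0\ne0$, so $y_0:=(x_0,0,0)$ is the midpoint of two distinct points $z_\sigma$. By (8) and Lemma 5.3(b), all $L_\sigma(y_0)<0$ and all $\phi_l(y_0)\le-1$. The integer point $y_0+\hat w$ contradicts Lemma 5.3(a).

*Case 2: $i-2^m<q(m-1)/(m-1+\nu)$, where $q:=n-m$ and $\nu:=\lceil q/2^m\rceil$.* For $m=1$ this is contained in Case 1, so let $m\ge2$. Put
$$\theta:=\frac{m-1}{\nu},\qquad T:=\left\lfloor (M^{m-1}/C)^{1/\nu}\right\rfloor .$$
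Then $T$ has order $M^\theta$, and the case assumption gives $t(1+\theta)<q\theta$.

Partition the $p$ coordinates of $w$ into $2^m$ blocks of size at most $\nu$, indexed by $\sigma$ and possibly empty. Let $\eta_\sigma$ have entries $1,T,T^2,\dots$ on its block and $0$ elsewhere. For $w\in\mathbb Z^p$ with $|w|_\infty<T$, we have
$$|\eta_\sigma\cdot w|<T^\nu\le M^{m-1}/C\quad\text{for all }\sigma.\tag{11}$$
If also $w\ne0$, then some $\eta_\sigma\cdot w$ is nonzero, because a nonzero entry of $w$ is not divisible by $T$.

The map $(\chi_1,\dots,\chi_t)$ sends the $T^q$ points $(0,\tau,w)$ with entries in $\{0,\dots,T-1\}$ into $O((MT)^t)$ half-open cubes of side $1/2$. As $t(1+\theta)<q\theta$, two of the points are sent to the same cube when $M$ is large. Their difference $v=(0,\tau,w)$ is nonzero and satisfies $|w|_\infty<T$ and $|\chi_l(v)|<1/2$ for all $l$.

After replacing $v$ by $-v$ if necessary, either $\tau\ge1$, or $\tau=0$ and some $\eta_\sigma\cdot w<0$. In both cases (11) shows that $\ell_\sigma(v)<0$ for some $\sigma$, and that $\ell_{\sigma'}(v)<M^{m-1}/C$ for all $\sigma'$. By (8), every $L_{\sigma'}$ is negative at the integer point $z_\sigma+v$. By Lemma 5.3(c), so is every $\phi_l$. This contradicts Lemma 5.3(a). ∎

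*Proof of Theorem 2.1.* Parts (a), (b) and (c) follow from Propositions 4.3, 5.2 and 4.2, respectively. ∎

*Proof of Theorem 2.2.* The lower bound is Proposition 5.4. The two terms in $t_+$ are handled by Propositions 4.2 and 4.3. ∎

**Remark 5.5.** The point $f$ in Proposition 5.2 is rational, and $\varepsilon$ can be taken rational in Lemma 5.3. Both theorems therefore remain true if only rational $f$ are admitted in the definition of $\alpha_i(R)$. ⋄
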